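# Exact orders of the generalized Hill estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Hill estimator depends on a real order $p$. The known rules for choosing $p$ judge one order at a time, by its behaviour over many samples. We fix the sample and ask for how many $p$ the estimator equals the extreme value index. For $k$ upper order statistics of a Pareto sample this number is odd, and its mean is $\frac1{2\pi}\ln k+\frac1\pi\ln\ln k+O(1)$. For a class of regularly varying tails described through Karamata's representation, without a second order condition, we find the mean up to a bounded term for every intermediate $k$. The number is asymptotically normal around $\frac1\pi\ln(1/\delta)$, where $\delta$ is the size of the error of the Hill estimator. When the bias is non-negative, the probability that all orders $p\le0$ overestimate the index lies between two constant multiples of $\delta^{3/8}$.

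## 1. Introduction and preliminaries

The Hill estimator [9] belongs to a one-parameter family, studied in [1], [2] and [16], and there is no agreement on which member should be used. Jordanova and Stehlík [10] point out that the asymptotic variance selects $p=0$, while the Berry–Esseen bound selects $p\approx-1.221\alpha$. The asymptotic mean squared error selects a positive $p$ [16]. Here we study the whole curve that one sample produces as $p$ varies.

Let $X_1,\dots,X_n$ be i.i.d. positive random variables with c.d.f. $F$, where $\bar F\in RV_{-\alpha}$ and $\gamma=1/\alpha>0$. Their order statistics are $X_{(1,n)}\le\dots\le X_{(n,n)}$. The generalized Hill estimator is
$$\hat\gamma_{X,k,n,p}=\frac1p\left(1-H_{X,k,n,p}^{-1}\right),\qquad H_{X,k,n,p}=\frac1k\sum_{i=1}^k\left(\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}}\right)^p .$$
Its limit at $p=0$ is the Hill estimator. We call $p\in\mathbb R$ an *exact order* if $\hat\gamma_{X,k,n,p}=\gamma$. Let $N^-$ and $N^+$ count the non-positive and the positive exact orders, and let $N=N^-+N^+$.

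In this paper we show that
$$\mathbb EN=\frac1\pi\ln\frac1\delta+\frac1{2\pi}\ln\frac{\ln k}{\ln(1+k\delta^2/\ln k)}+O(1),$$
where $\delta$, defined in (1.1), is the larger of the stochastic error and the bias of the Hill estimator. We also prove a central limit theorem for $N$ and, for non-negative bias, determine $P(N^-=0)$ up to constant factors.

We know of no earlier study of $N$. The closest results concern real zeros of random polynomials:

- Kac [11] found their mean number, and Maslova [13] proved asymptotic normality.
- Dembo et al. [4] used strong approximation to reduce the absence of zeros to the Gaussian process of Section 1.2. They obtained its probability up to $o(1)$ in the exponent; see also [8].
- Counting zeros in small discs by Jensen's formula is standard in that field [18].
- The principle that a large mean removes zeros while a small one preserves them appears in [5] and [6].

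We borrow these ideas. The additional difficulties are that the summands of $H_{X,k,n,p}$ have infinite variance for $p>\alpha/2$, and that only the sign and size of the bias are known. In that range the ratio of bias to noise also changes exponentially fast, which is handled by Lemma 3.

Section 2 treats fixed $k$. Section 3 contains the main theorem, two examples and a result on plots against $p$. Section 4 estimates $P(N^-=0)$, and Section 5 concludes.

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ or $k$. The symbol $\asymp$ means equality up to such constants, and $\|\cdot\|_r$ is the $L^r$ norm.

### 1.1. Karamata's representation

Put $Q(t)=\ln F^{\leftarrow}(1-e^{-t})$. Karamata's representation says that $Q(t)$ is a convergent function plus $\gamma\int_0^t(1+\varepsilon(u))\,du$, where $\varepsilon(u)\to0$.

**Definition 1.** $F$ satisfies condition (K) if, for large $t$, the function $Q$ is continuously differentiable with $Q'=\gamma(1+\varepsilon)$, where $\varepsilon\to0$, $\varepsilon$ does not change sign, and for some constant $K$
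$$|\varepsilon(u)|\le K|\varepsilon(t)|\quad\text{for all }u\ge t-2 .$$

The Pareto law has $\varepsilon=0$. The choice $\varepsilon(t)=(2+\sin t)/t$ satisfies (K) but not second order regular variation. We write
$$\varepsilon_n=|\varepsilon(\ln(n/k))|,\qquad \delta=\max(k^{-1/2},\varepsilon_n).\tag{1.1}$$

### 1.2. A Gaussian process and two strong approximations

For a Brownian motion $W$ put $G_T(z)=\int_0^Te^{-zx}dW(x)$, where $0<T\le\infty$. The process $Z(t)=\sqrt{2e^t}\,G_\infty(e^t)$ is stationary, with covariance $r(t)=\operatorname{sech}(t/2)$. In law it is the standardized power series with i.i.d. normal coefficients, evaluated at $\tanh(t/2)$. Let $\mathcal N(T)$ count its zeros in $[0,T]$. We use the following known results.

**(R1)** $\mathbb E\mathcal N(T)=T/(2\pi)$ and $\operatorname{Var}\mathcal N(T)=(1-2/\pi)T/\pi+O(1)$ [15, Corollary 2.3]. Moreover, $\mathcal N(T)$ is asymptotically normal [3].

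**(R2)** $P(\mathcal N(T)=0)\sim ce^{-3T/16}$ [7, Section 3.1]. The exponent was also found in [17].

**(R3)** The empirical c.d.f. $F_k$ of $k$ uniform variables can be coupled with a Brownian bridge $B$ so that, for $1\le d\le k$ and $x>0$,
$$P\Big(\sup_{\min(u,1-u)\le d/k}|kF_k(u)-ku-\sqrt kB(u)|>C\ln d+x\Big)\le Ce^{-cx}\quad\text{[14]}.$$

**(R4)** For $T\ge1$, a unit Poisson process $\Pi$ can be coupled with $W$ so that $P(\sup_{y\le T}|\Pi(y)-y-W(y)|>C\ln T+x)\le Ce^{-cx}$ [12].

## 2. The exact orders for a fixed number of order statistics

Put $s=-p\gamma$ and $Y_i=\alpha\ln(X_{(n-i+1,n)}/X_{(n-k,n)})$. Define the entire functions
$$H(s)=\frac1k\sum_{i=1}^ke^{-sY_i},\qquad \Psi(s)=(1+s)\sum_{i=1}^k\int_0^{Y_i}e^{-sy}dy-k .$$
Direct calculation gives
$$\frac{s\Psi(s)}k=1-(1+s)H(s),\qquad \hat\gamma_{X,k,n,p}-\gamma=\frac{\gamma\,\Psi(s)}{kH(s)}.\tag{2.1}$$
Exact orders therefore correspond to real zeros of $\Psi$. There are none with $s\le-1$, where $\Psi\le-k$. Since $s\Psi(s)$ is a non-zero exponential polynomial with at most $2k+1$ coefficients, always $N\le2k$.

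### 2.1. Pareto case

**Proposition 1.** *If $F$ is Pareto, the law of $(N^-,N^+)$ depends only on $k$. Almost surely all real zeros of $\Psi$ are simple and $N$ is odd.*

**Proof:** By [10, Proposition 1 and its proof], the $Y_i$ are distributed as an ordered sample of $k$ standard exponential variables. Fix all but the largest. For $s>-1$ the derivative of $\Psi(s)$ in the largest variable is positive. Sard's theorem then shows that the zeros are simple for almost every value of that variable. Finally, $\Psi(-1)<0$ and $s\Psi(s)\to k$ as $s\to\infty$. □

### 2.2. Regularly varying case

**Proposition 2.** *If $\bar F\in RV_{-\alpha}$, $k$ is fixed and $n\to\infty$, then $(N^-,N^+)$ converges in distribution to the law in Proposition 1.*

**Proof:** Represent the $\ln X_i$ as values of $Q$ at standard exponential variables, and let $\tau$ be the $(k+1)$th largest of these variables. Up to their order,
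$$Y_i=q(E_i),\qquad q(x)=\alpha\,(Q(\tau+x)-Q(\tau)),\tag{2.2}$$
where $E_1,\dots,E_k$ are standard exponential and independent of each other and of $\tau$. Since $\tau\to\infty$ in probability, regular variation gives $Y_i-E_i\to0$ in probability.

Near a vector with positive coordinates, all real zeros of $\Psi$ stay in one compact interval. If the zeros are simple and $\Psi(0)\ne0$, both counts are locally constant. The continuous mapping theorem applies. □

## 3. Asymptotic normality of the number of exact orders

From now on $F$ satisfies (K), $k\to\infty$ and $k/n\to0$. Binomial tail bounds give $P(|\tau-\ln(n/k)|>1)\le2e^{-ck}$. As $N\le2k$ and $\delta\ge k^{-1/2}$, this event affects none of our statements.

We therefore condition on a value of $\tau$ outside this event. For large $n$, the function $q$ in (2.2) is then non-random, $q'-1$ has one sign, and
$$|q'-1|\le K\varepsilon_n\le0.01\ \text{ on }[0,\infty),\qquad |q'-1|\ge\varepsilon_n/K\ \text{ on }[0,1].\tag{3.1}$$
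All bounds below are uniform in such $q$. Put
$$L=\ln k,\quad z=s+\tfrac12,\quad \lambda_0=\sqrt k\,\varepsilon_n,\quad \lambda=\sqrt k\,\delta=\max(1,\lambda_0),\quad \kappa=\lambda^2/L .$$

### 3.1. Noise and bias

Let $D(x)=\#\{i:E_i>x\}-ke^{-x}1_{\{x\le L\}}$. The identity $(1+s)q'=(sq'+1)+(q'-1)$ gives $k^{-1/2}\Psi(s)=A(z)+b(z)$, where
$$A(z)=\frac1{\sqrt k}\Big[(1+s)\int_0^\infty e^{-sq(x)}q'(x)D(x)\,dx-e^{-sq(L)}\Big],$$
$$b(z)=\sqrt k\int_0^Le^{-sq(x)-x}(q'(x)-1)\,dx .$$
By (3.1),
$$|b(z)|\le|b(\Re z)|\asymp\frac{\lambda_0}{1+\Re z}\qquad(\Re z\ge-1/8).\tag{3.2}$$

**Lemma 1.** *There is a coupling with a Brownian motion such that:*

1. *If $\Re z\ge3/8$ and $|z|\le2\Re z$, then $\mathbb E|A(z)-G_\infty(z)|\le C|z|^{-1/2}\big(\varepsilon_n+(|z|/k)^{1/4}\big)$.*
2. *If $\Re z\ge-1/8$ and $|z|\le1$, then $\mathbb E|A(z)|\le Ck^{1/5}$. If also $\varepsilon_n\le k^{-1/4}$, then $\mathbb E|A(z)-G_L(z)|\le Ck^{-\min(\Re z,1/8)}$.*

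**Proof:** Apply (R3) to the variables $e^{-E_i}$. The mean absolute coupling error at $u$ is at most $C(ku(1-u))^{1/4}$. This follows from (R3) if $ku(1-u)\ge1$, and from the variances otherwise.

Put $V^*(x)=k^{-1/2}e^{x/2}D(x)$ and $V(x)=e^{x/2}B(e^{-x})$. Then
$$\mathbb E|V^*(x)|\le\min(1,\sqrt x,e^{(L-x)/2}),\qquad \mathbb E|V^*(x)-V(x)|\le Ce^{(x-L)/4}\min(1,x)^{1/4}.\tag{3.3}$$
The covariance of $V$ shows that $dV=-\frac12V\,dx+dW$ and $V(0)=0$, for a Brownian motion $W$. Hence
$$G_T(z)=(z+\tfrac12)\int_0^Te^{-zx}V(x)\,dx+e^{-zT}V(T),$$
without the last term when $T=\infty$. For $q(x)=x$ the function $A$ becomes
$$A_0(z)=(z+\tfrac12)\int_0^\infty e^{-zx}V^*(x)\,dx-k^{-z}.$$
Integrating (3.3) gives $\mathbb E|A_0-G_\infty|\le C(k|z|)^{-1/4}$ in the first region. In the second it gives $\mathbb E|A_0-G_L|\le Ck^{-\min(\Re z,1/8)}$.

By the mean value theorem,
$$e^{-x/2}|e^{-sq(x)}q'(x)-e^{-sx}|\le C\varepsilon_n(1+|s|x)\,e^{-x\Re z+K\varepsilon_n|\Re s|x},$$
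and the same holds without the factor $q'$. So $\mathbb E|A-A_0|$ is at most $C\varepsilon_n|z|^{-1/2}$ in the first region, and at most $C\varepsilon_nL^2k^{K\varepsilon_n-\min(\Re z,0)}$ in the second. These bounds give all the assertions. □

**Lemma 2.** *Let $\Psi_1(s)=e^{sq(L)}\Psi(s)$ and $x>0$.*

1. *If $s\ge0$ and $sx\le k/2$, then $P(|\Psi(s)|\le x)\le8x$.*
2. *If $-3/4\le s\le0$, then $P(|\Psi_1(s)|\le x)\le Cx$.*
3. *If $-1\le s\le-1/2$, then $P(|\Psi_1'(s)|\le x)\le C\sqrt x$.*

**Proof:** The variable $\xi=k\min E_i$ is standard exponential and independent of the differences $E_i-\xi/k$. With these differences fixed, $\partial_\xi\Psi\ge\frac12(1+s)H>0$. By (2.1) this derivative is at least $1/4$ while $|\Psi|\le x$. This proves 1.

Now fix all order statistics of the $E_i$ except the largest. The variable $y=q(E_{(k,k)})-q(L)$ has conditional density at most 2. It satisfies $e^{-y}\le\omega$, where $\omega=\max(1,k^2e^{-2E_{(k-1,k)}})$ and $\mathbb E\omega\le7$. In case 2 we have $\partial_y\Psi_1=(1+s)e^{-sy}\ge1/(4\omega)$, which suffices.

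In case 3, $\partial_y\Psi_1'=e^{-sy}(1-y/y^*)$ with $y^*=1/(1+s)\in[2,\infty]$. Considering $y\le y^*/2$ and $y>y^*/2$ separately, we see that its modulus is at least $c\min(1,|y-y^*|)/\omega$. The conditional probability is therefore at most $C\sqrt{\omega x}$. □

### 3.2. Counting zeros in a window

In this subsection all functions are analytic near $\mathbb D=\{|w|\le4\}$ and real on the real line. We write $\#f$ for the number of zeros of $f$ in $[-1,1]$. By Cauchy's formula, a bound for $\mathbb E|f(w)|$ on $\mathbb D$ also bounds the expected maxima of $|f|$, $|f'|$ and $|f''|$ on $|w|\le3$. By Jensen's formula, the number of zeros in $[u-h,u+h]$ is at most
$$\log_2\Big(\max_{|w-u|=2h}|f(w)|\big/|f(u)|\Big).\tag{3.4}$$

Call a non-random function $\beta$ *one-sided* if $\beta(w)=\pm\int e^{\pm wy}\mu(dy)$, where $\mu$ is a finite positive measure with compact support in $[0,\infty)$. The zero measure is allowed. The next lemma says that such a bias creates only boundedly many zeros, however large or steep it is.

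**Lemma 3.** *Let $f=\nu+\beta$, with $\beta$ one-sided, and put $M=\max_{|w|\le3}|\nu|$. Suppose that $\mathbb EM^{1/4}\le a$ and that $P(|f(u)|\le x)\le ax^{1/a}$ for all $u\in[-1,1]$ and $x>0$. Then $\|\#f\|_4\le C(a)$.*

**Proof:** By symmetry take both signs positive. Then $\beta$ is non-negative, non-decreasing and convex, and $|\beta(w)|\le\beta(\Re w)$.

For $j\ge1$ let $u_j$ be the largest $u\in[-1,1]$ with $\beta(u)\le2^j$, or $-1$ if there is none. Cut $[-1,u_j)$ into the intervals
$$I_m=[\,u_j-2^{-m}(1+u_j),\ u_j-2^{-m-1}(1+u_j)\,),\qquad m\ge0 .$$
The circle in (3.4) that belongs to $I_m$ lies in $\Re w\le u_j$, where $|f|\le M+2^j$. So the number of zeros in $I_m$ has $L^{16}$ norm at most $Cj$.

Suppose that $I_m$ contains a zero which is not the largest zero in $[-1,1]$. By Rolle's theorem $f'$ vanishes somewhere to its right. At that point $\beta'=-\nu'\le M$, so convexity gives $|f'|\le2M$ everywhere to its left. Hence $|f|\le2^{1-m}M$ at the left end of $I_m$. This has probability at most $C2^{-cm}$.

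By Hölder's inequality, the number $n_j$ of zeros in $[-1,u_j]$ satisfies
$$\|n_j\|_8\le2+Cj\sum_m2^{-cm/16}\le Cj .$$
If $M\le2^j$, then $\#f=n_j$. Therefore
$$\|\#f\|_4\le\|n_1\|_4+\sum_{j\ge2}\|n_j\|_8\,P(M>2^{j-1})^{1/8}\le C.\qquad\square$$

**Lemma 4.** *Let $f=\nu+\beta$, with $\beta$ one-sided. Put $\beta^*=\max_{\mathbb D}|\beta|$ and $\beta_*=\min_{[-1,1]}|\beta|$. The constants below depend only on $a\ge1$.*

1. *Let $g$ be centred Gaussian, with $\mathbb E|g|\le a$ on $\mathbb D$ and with the covariance matrix of $(g(u),g'(u))$ at least $a^{-1}I$ on $[-1,1]$. Suppose that, for some $0<\eta\le1$, we have $\mathbb E|\nu-g|\le a\eta$ on $\mathbb D$ and $P(|f(u)|\le x)\le ax\eta^{-a}$ on $[-1,1]$. Then*
$$\|\#f-\#g\|_2\le C(\eta+\beta^*)^{1/16},\qquad \|\#f\|_2\le C(1+\beta_*)^{-1/4}.$$
2. *Suppose that $\mathbb E|\nu|\le a$ on $\mathbb D$ and that, for some $\Lambda\ge1$, we have $\Lambda/a\le\beta_*\le\beta^*\le a\Lambda^a$ and $P(|f(0)|\le x)\le a\Lambda^ax$. Then $\|\#f\|_2\le C\Lambda^{-1/8}$.*

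**Proof:** We use the inequality $\|X\|_2\le\|X\|_4P(X\ne0)^{1/4}$. In both parts Markov's inequality gives $P(\#f>0)\le C/\beta_*$. Part 2 follows, because (3.4) gives $\|\#f\|_4\le C\ln(2\Lambda)$.

In part 1, comparison with $g(u)+\beta(u)$ gives, for $x\le1$,
$$P(|f(u)|\le x)\le C\min(x+\sqrt\eta,\ x\eta^{-a})\le Cx^{1/(4a)}.$$
Lemma 3 thus bounds $\|\#f\|_4$, and it also bounds $\|\#g\|_4$. It remains to show that, for $0<t\le1$ and any random $f$,
$$\sup_{\mathbb D}\mathbb E|f-g|\le Ct^2\quad\Longrightarrow\quad P(\#f\ne\#g)\le C\sqrt t.\tag{3.5}$$

Outside an event of probability $C\sqrt t$ we have $|g(\pm1)|>t$ and, on $[-1,1]$,
$$|f-g|<t,\qquad |f'-g'|<t,\qquad |g'|,|g''|\le t^{-1/2}.$$
If then $|g|,|g'|\le t$ at some point, both are at most $2t$ on an interval of length $t^{3/2}$. The expected measure of the set where both are at most $2t$ is at most $Ct^2$. So this, too, has probability at most $C\sqrt t$.

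In the remaining case, $g$ runs monotonically between $-t$ and $t$ on each component of $\{|g|\le t\}$. Both $f$ and $g$ have exactly one zero in each component and none elsewhere. □

### 3.3. The main theorem

**Theorem 3.1.** *Let $F$ satisfy (K), $k\to\infty$ and $k/n\to0$. Then*

1. $\displaystyle \mathbb EN^-=\frac1\pi\ln\frac1\delta+O(1)$ *and* $\displaystyle\operatorname{Var}N^-\sim\frac2\pi\Big(1-\frac2\pi\Big)\ln\frac1\delta$;

2. $\displaystyle \mathbb EN^+=\frac1{2\pi}\ln\frac{\ln k}{\ln(1+k\delta^2/\ln k)}+O(1)$;

3. $\displaystyle \frac{N-\frac1\pi\ln\frac1\delta}{\sqrt{\frac2\pi(1-\frac2\pi)\ln\frac1\delta}}$ *converges in distribution to the standard normal law.*

**Proof:** In the variable $z$, the number $N^-$ counts the zeros in $[1/2,\infty)$, and $N^+$ counts those in $(-1/2,1/2)$. Call a count *negligible* if it is bounded in $L^2$.

Cut each of $[-1/16,0]$, $[0,1/2]$, $[1/2,k]$ and $[k,\infty)$ into windows $[z_0-\ell,z_0+\ell]$. Do this so that the values of $|z|+1/L$ at the end points form a geometric progression with ratio between $1.05$ and $1.1$. Then
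$$21\ell\le|z_0|+1/L\le41\ell .$$
In a window we use the variable $w$ given by $z=z_0+\ell w$. By Lemma 2 the end points are almost surely not zeros.

Each Gaussian function $g$ used below has the law of $\int_0^ve^{-(m\pm w)y}dW(y)$, where $m=|z_0|/\ell$ and $v$ is $\ell L$ or $\infty$. Here $m\le41$, $v\ge1/41$, and either $m\ge8$ or $v\le1$. So $g$ satisfies the conditions of Lemma 4 with a fixed constant.

*Case 1: $z\ge k$.* Take $f=1-(1+s)H(s)$. Since $\mathbb E|H(s)|\le(1+\Re s/2)^{-1}$, we have $\mathbb E|f|\le C$ on $\mathbb D$. Lemma 2(1) and Lemma 3 with $\beta=0$ give $\|\#f\|_4\le C$.

The function $f$ increases strictly for $s\ge2k/\xi$, where $\xi=k\min E_i$. Apart from one zero, the window starting at $s$ therefore contributes only if $\xi\le2k/s$. This has probability at most $2k/s$. The sum of $(2k/s)^{1/4}$ over the windows is bounded, so this range is negligible.

*Case 2: $1/2\le z\le k$.* Take
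$$\nu=\sqrt\ell A,\qquad \beta=\sqrt\ell\,b,\qquad g=\sqrt\ell\,G_\infty,\qquad \eta=(z_0/k)^{1/4}.$$
Lemmas 1 and 2 and (3.2) give
$$\mathbb E|\nu-g|\le C(\varepsilon_n+\eta),\qquad P(|f(u)|\le x)\le Cx\eta^{-2},\qquad \beta_*\asymp\beta^*\asymp\frac{\lambda_0}{\sqrt{z_0}}=\frac{\varepsilon_n}{\eta^2}.$$
There are three kinds of windows.

- If $z_0\ge\lambda^2$, then $\varepsilon_n\le\eta$, and Lemma 4(1) gives $\|\#f-\#g\|_2\le C(\eta+\lambda/\sqrt{z_0})^{1/16}$.
- If $z_0<\lambda^2$ and $\varepsilon_n\le\eta$, Lemma 4(1) gives $\|\#f\|_2\le C(z_0/\lambda^2)^{1/8}$.
- If $\varepsilon_n>\eta$, Lemma 4(2) with $\Lambda=1/\eta$ gives $\|\#f\|_2\le C\eta^{1/8}$.

These bounds have bounded sums over the windows. Together with Case 1, they show that $N^-$ differs negligibly from the number of zeros of $G_\infty$ in $[k\delta^2,k]$. That number has the law of $\mathcal N(2\ln(1/\delta))$. By (R1) we obtain statement 1, and statement 3 with $N^-$ in place of $N$.

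*Case 3: $-1/2\le z\le-1/16$.* Use 28 windows with $\ell=1/128$. On their discs $-33/32\le\Re s\le-17/32$. Hence the random part $\sqrt k\,e^{sq(L)}A$ of $\Psi_1$ has modulus at most
$$C\Big(1+\int_0^Le^{-0.52(L-x)}|D(x)|\,dx+\sum_ie^{2(E_i-L)}1_{\{E_i>L\}}\Big).$$
The integral has bounded mean, since $\mathbb E|D(x)|\le e^{(L-x)/2}$. The moment of order $1/4$ of the sum is at most $k\,\mathbb E[e^{(E_1-L)/2};E_1>L]=2$.

The non-random part of $\Psi_1$ is one-sided, and so is its derivative. By Cauchy's formula and Lemma 2(3), Lemma 3 applies to $\Psi_1'$. Rolle's theorem shows that this range is negligible.

*Case 4: $-1/16\le z\le1/2$ and $\varepsilon_n>k^{-1/4}$.* Use 36 windows with $\ell=1/128$, and take $f=k^{-1/5}(A+b)$. By Lemma 1(2), Lemma 2(2) and (3.2), Lemma 4(2) applies with $\Lambda=k^{1/20}$. So this range is negligible. Here $\ln(1+\kappa)\asymp L$, so statement 2 holds.

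*Case 5: $-1/16\le z\le1/2$ and $\varepsilon_n\le k^{-1/4}$.* By the Kac–Rice formula, the zeros of $G_L$ have intensity
$$\frac1{2\pi}\Big(\frac{d^2}{dz^2}\ln\int_0^Le^{-2zx}dx\Big)^{1/2}=\frac1{2\pi}\Big(\frac1{z^2}-\frac{L^2}{\sinh^2Lz}\Big)^{1/2}.$$
Their mean number between $0$ and $z$ is therefore
$$\frac1{2\pi}\ln^+(L|z|)+O(1).\tag{3.6}$$

For $z_0>0$ take $f=\sqrt\ell(A+b)$, $g=\sqrt\ell\,G_L$ and $\eta=\sqrt\ell\,k^{-z_0/4}$. Lemmas 1 and 2 give $\mathbb E|\nu-g|\le C\eta$ and $P(|f(u)|\le x)\le Cx\eta^{-5}$. Also $\beta_*\asymp\beta^*\asymp\lambda_0\sqrt\ell$.

Now sum the bounds of Lemma 4(1). The windows with $\ell>\lambda^{-2}$ are negligible. In the others, $f$ can be replaced by $g$ with negligible total error. By (3.6) the mean contribution is
$$\frac1{2\pi}\ln^+(1/\kappa)+O(1).$$

For $z_0<0$ take $f=\sqrt\ell\,\Psi_1$, $g=\sqrt\ell\,k^zG_L$ and $\eta=\sqrt\ell$. Since $\sqrt k\,e^{sq(L)}=k^z(1+O(\varepsilon_nL))$, Lemmas 1 and 2 give $\mathbb E|\nu-g|\le C\eta$ and $P(|f(u)|\le x)\le Cx/\eta$. With $v=\ell L$, (3.2) gives
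$$\beta^*\le C\sqrt\kappa\,e^{-cv},\qquad 1+\beta_*\ge c\sqrt{2+\kappa}\,e^{-Cv}.$$
Choose $c_1$ small and $C_1$ large, and apply Lemma 4(1).

- The windows with $v\le c_1\ln(2+\kappa)$ number $O(\ln(2+\kappa))$, and each has $\|\#f\|_2\le C(2+\kappa)^{-1/16}$. They are negligible.
- In the windows with $v\ge C_1\ln(2+\kappa)$ we have $\beta^*\le Ce^{-cv/2}$. Replacing $f$ by $g$ there causes a negligible total error.
- Only boundedly many windows remain, and each is negligible.

By (3.6) the mean contribution is
$$\frac1{2\pi}\ln\frac L{\ln(2+\kappa)}+O(1).$$
Statement 2 follows, because $\ln^+(1/\kappa)-\ln\ln(2+\kappa)=-\ln\ln(1+\kappa)+O(1)$.

Finally, statement 2 gives $\mathbb EN^+=O(1)$ if $\delta>k^{-1/4}$. Otherwise it gives $\mathbb EN^+=O(\ln L)=O(\ln\ln(1/\delta))$. So $N^+$ does not affect the normal limit, which proves statement 3. □

*Note:*

1. If $\sqrt k\,\varepsilon_n$ is bounded, and in particular in the Pareto case,
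$$\mathbb EN=\frac1{2\pi}\ln k+\frac1\pi\ln\ln k+O(1).$$
2. The proof also locates the exact orders, with exceptions whose mean number is bounded. The non-positive ones satisfy $k\delta^2\le|p|\gamma\le k$. The positive ones gather at $p=\alpha/2$, the end of the range in which the estimator is asymptotically normal.

**Example 1 (Hall/Weiss class).** Let $\bar F(x)=(1+x^\rho)/(2x^\alpha)$ for $x>1$, with $\rho<0$. Then $\varepsilon<0$ and $|\varepsilon(t)|\asymp e^{\rho\gamma t}$. For $k=\lfloor n^a\rfloor$ with $0<a<1$,
$$\mathbb EN^-=\frac1\pi\min\{a/2,\ (1-a)|\rho|\gamma\}\ln n+O(1).$$
This is largest at $a^*=2|\rho|/(\alpha+2|\rho|)$, the exponent that balances bias and variance. Moreover, $\mathbb EN^+=\frac1\pi\ln\ln n+O(1)$ for $a\le a^*$, while $\mathbb EN^+$ is bounded for $a>a^*$.

**Example 2 (Hill horror distribution).** Let $F^\leftarrow(u)=-(1-u)^{-\gamma}\ln(1-u)$, as in [10]. Then $\varepsilon(t)=\alpha/t$. For $k=\lfloor n^a\rfloor$ and every $0<a<1$, we obtain $\mathbb EN=\frac1\pi\ln\ln n+O(1)$.

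### 3.4. Plots against $p$

The exact orders depend on the unknown $\gamma$. The oscillation that produces them can, however, be seen in the data.

**Proposition 3.** *In the Pareto case, the number of critical points of $p\mapsto\hat\gamma_{X,k,n,p}$ on $(-\infty,0]$, divided by $\ln k$, tends in probability to $\sqrt3/(2\pi)$.*

**Proof:** By (2.1), the critical points are the zeros of $\Theta=((1+s)\Psi)'+\Psi^2/k$. Fix a large $J$. In the windows covering $[J,k/J]$ take $f=\sqrt{\ell/k}\,\Theta$ and $g=\sqrt\ell\,(zG_\infty)'$. Lemma 1, Cauchy's formula and the identity $\mathbb E|\Psi|^2=k/(2\Re z)$ give
$$\mathbb E|f-g|\le C\big((z_0/k)^{1/4}+1/z_0\big).$$

In the time $t=\ln z$, the process $\sqrt z\,(zG_\infty)'$ is stationary with correlation $\operatorname{sech}^3(t/2)$. So (3.5) applies, and all the window counts agree with probability at least $1-CJ^{-c}$. By Rice's formula and the ergodic theorem, this process has $\sqrt3/(2\pi)$ zeros per unit time in the long run.

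It remains to check that the counts at the two ends are tight. Near $[1/2,J]$, the function $k^{-1/2}\Theta$ converges in law, locally uniformly, to a non-zero analytic function. Hurwitz's theorem gives tightness there.

For $s>0$ the critical points are also the zeros of $\sum_i(sE_i-1)e^{-sE_i}+kH^2$, which is positive for $s\ge k/\xi$. At $s=k\sigma$ this function converges in law, locally uniformly in $\Re\sigma>0$, to $\sum_j(\sigma\Gamma_j-1)e^{-\sigma\Gamma_j}$. Here the $\Gamma_j$ are the points of a unit Poisson process. The limit is not identically zero, so Hurwitz's theorem applies again. □

## 4. How often is no non-positive $p$ exact?

Both orders recommended in [10] are non-positive. For large $n$ we have $s\Psi(s)\to k$ as $s\to\infty$, so $N^-=0$ means that every order $p\le0$ overestimates $\gamma$. We first show that (R2) survives, up to constants, a change of level near the ends of the interval. Put $\theta=3/16$.

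**Lemma 5.** *Let $m_T(t)=e^{-\min(t,T-t)/4}$ and $P_T(a)=P(Z\le a\,m_T\text{ on }[0,T])$. For each real $a$ we have $P_T(a)\asymp e^{-\theta T}$, uniformly in $T\ge0$.*

**Proof:** For $a=0$ this is (R2). Let $T\ge1$ and $\mathcal E=\{Z\le0\text{ on }[0,T]\}$, and put
$$K_T=\max\Big(e,\ \sup_{T'\le T}e^{\theta T'}P_{T'}(1)\Big).$$
The process $Z-Z(u)r(\cdot-u)$ is independent of $Z(u)$, and $P(Z(u)\le0)=1/2$. Therefore
$$P(\mathcal E\mid Z(u)=y)\le2P\big(Z\le|y|\,r(\cdot-u)\text{ on }[0,T]\big).$$
Let $t_0=u+2\ln(2+2|y|)$. For $t\ge t_0$ we have $|y|\,r(t-u)\le e^{-(t-t_0)/2}$. So the right side is at most $2K_Te^{-\theta(T-t_0)}$, trivially so if $t_0>T$.

Bayes' formula now gives $\mathbb E[e^{Z(u)^2/4}\mid\mathcal E]\le CK_Te^{\theta u}$. By Jensen's inequality and time reversal,
$$\mathbb E[Z(u)^2\mid\mathcal E]\le C\big(\ln K_T+\min(u,T-u)\big).$$
Hence $\zeta=\int_0^Tm_TZ\,du$ satisfies $\mathbb E[|\zeta|\mid\mathcal E]\le C\sqrt{\ln K_T}$. Also $\operatorname{Var}\zeta\le64$ and $\mathbb E\,\zeta Z(t)\ge c_0m_T(t)$ for some $c_0>0$.

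For $a>0$, the Cameron–Martin formula and Jensen's inequality give
$$P_T(-a)\ge\mathbb E\big[1_{\mathcal E}\,e^{a\zeta/c_0-32a^2/c_0^2}\big]\ge P_T(0)\,e^{-C(a)\sqrt{\ln K_T}}.$$
Log-concavity of Gaussian measures gives $P_T(a)P_T(-a)\le P_T(0)^2$. Taking $a=1$ we obtain $K_T\le Ce^{C\sqrt{\ln K_T}}$, so $K_T$ is bounded. The two inequalities now prove the lemma for $T\ge1$. For $T<1$ the lower bound follows from the case $T=1$, and the upper bound is trivial. □

Let $\Psi_0$ denote $\Psi$ for $q(x)=x$. For $s\ge0$ put
$$U_i=e^{-E_i},\qquad d=\frac k{1+2s},\qquad S(s)=\sum_{i=1}^kU_i^s-\frac k{1+s}=-\frac{s\Psi_0(s)}{1+s}.$$

**Lemma 6.** *Fix $a\ge0$. For large $k$ and $1\le M\le k$,*
$$P\big(S\le ad/\sqrt M\text{ for }1\le d\le M\big)\le CM^{-\theta},\qquad P\big(\Psi_0>0\text{ for }0<d\le M\big)\ge cM^{-\theta}.$$

**Proof:** *Step 1. A Poisson version.* Put
$$S^\Pi(s)=\int_0^k(1-y/k)^s\,d(\Pi(y)-y),\qquad S^W(s)=\int_0^k(1-y/k)^s\,dW(y).$$
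The first process has the form of $S$, with the same centring but an independent Poisson number $\Pi(k)$ of summands. The second has covariance $k/(1+s+s')$, so it has the law of $\sqrt d\,Z(\ln d)$.

Couple the increments of $\Pi$ and $W$ by (R4), independently on the blocks $I_0=[0,1]$ and $I_m=[2^{m-1},2^m]$, $m\ge1$. Let $\Delta_m$ be the largest coupling error within $I_m$, so that $\|\Delta_m\|_{32}\le C(m+1)$.

Integration by parts expresses $S^\Pi-S^W$ as the average of $\Pi(y)-y-W(y)$ under a probability law with mean $k/(1+s)\le2d$. Hence, for a suitable constant $C_2$,
$$|S^\Pi-S^W|\le\Xi\,d^{1/4}\quad(d\ge1),\qquad \Xi=\sup_m\Xi_m,\quad \Xi_m=C_22^{-m/4}\Delta_m.\tag{4.1}$$
Moreover, $P(\Xi_m>y)\le C2^{-4m}y^{-32}$.

*Step 2. The coupling error on the rare event.* For $x\ge1$ let
$$\mathcal A(x)=\{S^W\le xd^{1/4}+ad/\sqrt M\ \text{ for }x^4\le d\le M\}.$$
Lemma 5 with $T=\ln(M/x^4)$ gives $P(\mathcal A(x))\le CxM^{-\theta}$. This bound is trivial if $x^4>M$.

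Let $\sigma_m$ be the largest modulus of the Brownian increment from the left end of $I_m$, so that $\|\sigma_m\|_2\le2^{1+m/2}$. Replace block $m$ by an independent copy. With conditional probability at least $1/2$, this changes $S^W$ by at most $\sigma_m+2^{m+2}$, uniformly in $s$. The new process is independent of the old block. Therefore
$$P(\mathcal A(x)\mid\text{block }m)\le C(x+\sigma_m+2^m)M^{-\theta}.$$
Multiply by $1_{\{\Xi_m>y\}}$, apply the Cauchy–Schwarz inequality and sum over $m$. This gives
$$P(\mathcal A(x),\ \Xi>y)\le Cxy^{-16}M^{-\theta}.\tag{4.2}$$

*Step 3. Upper bound.* By (4.1) and (4.2), the first event of the lemma, with $S^\Pi$ in place of $S$, has probability at most
$$P(\mathcal A(1))+\sum_{j\ge0}P(\mathcal A(2^{j+1}),\ \Xi>2^j)\le CM^{-\theta}.$$
On $\{\Pi(k)\le k\}$ we have $S^\Pi\le S$. This event is independent of the $U_i$ and has probability at least $c$. The upper bound follows.

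*Step 4. Lower bound.* First let $x^4\le M\le k/3$, so that $d\le M$ implies $s\ge1$. Consider
$$\mathcal B=\{\sqrt k\le W(k)\le2\sqrt k,\quad S^W<-xd^{1/4}\text{ for }x^4\le d\le M\}.$$
The process $S^W-W(k)/(1+s)$ is independent of $W(k)$ and has the law of $\frac s{1+s}\sqrt d\,Z(\ln d)$. Also $2\sqrt k/(1+s)\le4d/\sqrt M$. With $T=\ln(M/x^4)$ it follows that
$$P(\mathcal B)\ge cP_T(-12)\ge cM^{-\theta},$$
where $c$ does not depend on $x$.

Since $\mathcal B\subset\mathcal A(x)$, (4.2) lets us fix $x$ so large that $P(\mathcal B,\ \Xi\le x)\ge cM^{-\theta}$. On this event $\Pi(k)-k\ge\sqrt k-xk^{1/4}\ge0$. Hence $S\le S^\Pi<0$, and so $\Psi_0>0$, for $x^4\le d\le M$.

Each of the two remaining ranges has $\Psi_0>0$ with probability at least $c$.

- If $d\le x^4$, then $s\ge s_1=k/(3x^4)$. The event $\min E_i\ge1/s_1$ has probability $e^{-3x^4}$. Given it, $(1+s)H(s)$ decreases on $[s_1,\infty)$ and has mean $e^{-1}$ at $s_1$. Markov's inequality and (2.1) apply.
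- If $d\ge k/3$, then $0\le s\le1$. On this range $k^{-1/2}\Psi_0-G_\infty\to0$ uniformly in probability, by Lemma 1.

Positivity of $\Psi_0$ on any range is an increasing event in the independent variables $E_i$. Harris' inequality therefore joins the ranges, and gives the lower bound for all $1\le M\le k$. □

**Theorem 4.1.** *Let $F$ satisfy (K) with $\varepsilon\ge0$, and let $k\to\infty$ and $k/n\to0$. Then*
$$P\big(\hat\gamma_{X,k,n,p}>\gamma\text{ for all }p\le0\big)\asymp\delta^{3/8}.$$

**Proof:** Put $h=1+K\varepsilon_n$, so that $x\le q(x)\le hx$. On the event in question, (2.1) gives
$$\sum_iU_i^s\le kH(s/h)\le\frac{hk}{1+s}.$$
Hence $S\le2K\delta d$. Lemma 6 with $M=\delta^{-2}$ gives the upper bound.

For the lower bound, note that $\Psi\ge\Psi_0$ for $s\ge0$, and that $b\ge0$. In Case 2 of the proof of Theorem 3.1, Markov's inequality shows that $\Psi$ fails to be positive in a window with probability at most $C\sqrt{z_0}/\lambda_0$. Summing, we find a constant $J\ge1$ such that $\Psi>0$ on $1/2\le z\le\lambda_0^2/J$ with probability at least $1/2$. This range may be empty.

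All other $z\ge1/2$ satisfy
$$d=\frac k{2z}\le M:=\min(k,J\varepsilon_n^{-2})\le J\delta^{-2}.$$
Lemma 6 and Harris' inequality complete the proof. □

*Note:* For the Hill horror distribution with $k=\lfloor n^a\rfloor$ and $0<a<1$, the probability in Theorem 4.1 decays only like $(\ln n)^{-3/8}$.

## 5. Discussion and conclusions

The number of exact orders measures the accuracy of the Hill estimator. Under (K), each division of the error by $e^\pi\approx23$ adds one non-positive exact order on average, up to a bounded total correction. This rate does not depend on $\alpha$ or on the shape of the bias. The positive exact orders are more sensitive: their mean number falls from $\frac1\pi\ln\ln k$ to $O(1)$ once the bias exceeds the stochastic error by a power of $k$.

These counts grow slowly, and they do not give a rule for choosing $p$. Proposition 3 shows that stationary points of the plot against $p$ arise from noise alone, even for Pareto data. We have not determined whether the bounded terms in Theorem 3.1 converge in the Pareto case, or what happens when $\varepsilon$ changes sign infinitely often.
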